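\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\dif{\mathrm d}
\def\KL{\mathrm{KL}}
\def\sm{\mathrm{softmax}}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\begin{document}

\begin{center}
{\Large On learning many classes from two unlabeled samples\\ using exponential tilt mixture models}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider $K$ classes whose distributions are exponential tilts of an unspecified measure, as in multinomial logistic regression. With one unlabeled sample, however large, the estimation rate is governed by the number of labels. We show that two unlabeled samples with different, unknown class proportions identify the whole model, for every $K$, under an explicit generic condition on the tilts. The tilts may even come from an unknown ReLU network. For well-conditioned linear tilts in dimension $d$, we obtain squared error $d/(\Delta^2N)$ up to a factor polynomial in $K$, where $N$ is the unlabeled sample size and $\Delta$ is the difference in proportions. This rate is minimax optimal. Only $O(K\log K)$ labels are used, whatever the dimension and the accuracy. We also bound the effect of misspecification and give a polynomial-time estimator for bounded predictors. The main tool is a formula that recovers all $K$ class probabilities from four derivatives of one binary regression function.

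\section{Introduction}

Semi-supervised learning combines a few labeled observations $(x,y)$ with many observations of $x$ alone, in the hope that the latter can do most of the work. This hope is realized in parametric mixtures, where unlabeled data determine the components and labels only name them (Castelli and Cover, 1995). Logistic regression is different. It leaves the distribution of $x$ unspecified, so every classifier is compatible with any one unlabeled population.

Tian, Zhang and Tan (2023), building on Qin (1999), Tan (2009) and Zhang and Tan (2020), analyzed this problem for two classes through exponential tilt mixture (ETM) models. They showed that unlabeled data can reduce the asymptotic variance of logistic regression when the labeled and unlabeled class proportions differ. The gain comes from contrasting two mixtures. One of them is observed only through the labeled predictors, so the rate still depends on the number of labels. Suppose instead that both mixtures are unlabeled, as with patients from two clinics. Can unlabeled data then replace labels? How many such samples are needed for $K$ classes?

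For $K=2$, two samples are known to suffice: the sample indicator is a misclassified response, and the nonlinearity of the link identifies the model (Lancaster and Imbens, 1996; Hausman et al., 1998). For general $K$, the results we know use at least $K$ samples. Roberts et al.\ (2022) assume a matrix of proportions of rank $K$ and an anchor region for each class. Bonnet-Guerrini et al.\ (2026) recover the classes as vertices of a simplex, which collapses to an interval when there are two samples. Under exponential tilting, Liu et al.\ (2025) use labeled samples from all classes but one, and Zhang, Tian and Li (2026) use a noisily labeled sample for each class. The regression function that arises below is a softmax-gated mixture of constant experts. Such experts fail the strong identifiability condition under which Nguyen et al.\ (2024) obtain parameter rates in fixed dimension.

In this article, we show that two unlabeled samples suffice for every $K$. There are three main findings.
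\begin{itemize}
\item For generic linear or polynomial tilts, \textit{any} difference in class proportions identifies all class distributions and both vectors of proportions. If the ratios of the proportions are distinct, the same holds for unknown piecewise polynomial tilts.
\item For locally linear tilts, any accurate estimate of the probability that $x$ came from the first sample can be converted, in polynomial time, into an estimate of all $K$ class probabilities.
\item For linear tilts, the inverse problem is Lipschitz, with a constant that is polynomial in $K$ and free of the dimension. An unlabeled observation is then worth about $\Delta^2$ labeled ones, up to a factor polynomial in $K$.
\end{itemize}
The last two findings require well-conditioned slopes, overlapping classes and a mild continuity condition on the distribution of $x$. Table \ref{tab} gives an overview. Proofs are in the Supplement.

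\begin{table}[t]
\caption{\small Overview of results. Errors are squared and omit factors polynomial in $K$.}\label{tab}
\small\centering
\begin{tabular}{llll}\hline
Unlabeled data & Labels per class & Conclusion & Proposition\\ \hline
one population & $m$ & error at least $d/m$ & \ref{p:low}\\
two populations & $0$ & identified up to relabeling & \ref{p:id}\\
one population, one independence & $0$ & identified up to relabeling & \ref{p:ci}\\
two samples of size $N$ & $O(\log K)$ & minimax error $d/(\Delta^2N)$ & \ref{p:lab}, \ref{p:low}\\
two samples, bounded $x$ & $0$ & polynomial time & \ref{p:time}\\ \hline
\end{tabular}
\end{table}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_P$ for the $L^2(P)$ norm, and $e_k$ for a coordinate vector. The letter $C$ denotes an absolute constant, and $C_M$ a constant depending only on $M$. Both may change between appearances. A relabeling is a permutation of the classes.

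\section{Exponential tilt mixture model with two unlabeled samples}

Let $y\in\{1,\dots,K\}$, $K\ge2$, and $x\in\R^d$. The class distributions and the two unlabeled populations are
\begin{equation}\label{etm}
\dif G_k=\exp\{h_k(x)\}\,\dif\mu,\qquad P_j=\sum_{k=1}^K\rho_{jk}G_k\quad(j=1,2).
\end{equation}
The measure $\mu$ has a Lebesgue density and is otherwise unspecified. The probability vectors $\rho_1,\rho_2$ are unknown, with $\bar\rho_k=(\rho_{1k}+\rho_{2k})/2>0$. Put $\Delta=\sum_k|\rho_{1k}-\rho_{2k}|$.

Let $s$ be a fair coin, and draw $x$ from $P_1$ if $s=1$ and from $P_2$ if $s=0$. Then $x$ has distribution $P=(P_1+P_2)/2$, and $N$ observations from each population provide $N$ independent copies of $(s,x)$. By Bayes's rule, the \textit{source probability} is
\begin{equation}\label{r}
r(x)=\Pr(s=1\mid x)=w^\T p(x),\qquad
w_k=\frac{\rho_{1k}}{2\bar\rho_k},\qquad
p_k(x)=\frac{\bar\rho_ke^{h_k(x)}}{\sum_l\bar\rho_le^{h_l(x)}}.
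\end{equation}
Here $p_k(x)=\Pr(y=k\mid x)$. The unlabeled populations determine $P$ and $r$. In turn, $(P,w,p)$ determines the model, through $\bar\rho_k\dif G_k=p_k\dif P$ and $\rho_{1k}=2\bar\rho_kw_k$. The task is therefore to recover $(w,p)$ from the scalar function $r$.

Write $\delta(w)=\max_kw_k-\min_kw_k$. Since $\rho_{1k}-\rho_{2k}=4\bar\rho_k(w_k-1/2)$ and $\sum_k\bar\rho_kw_k=1/2$,
\begin{equation}\label{delta}
\delta(w)\ge\Delta/4 .
\end{equation}

For linear tilts $h_k(x)=\alpha_k+\beta_k^\T x$, the function $p$ is a multinomial logistic regression (Prentice and Pyke, 1979):
\begin{equation}\label{lin}
p_\vartheta(x)=\sm(c+Bx),\qquad r_\theta=w^\T p_\vartheta,\qquad \vartheta=(c,B),\quad\theta=(w,\vartheta),
\end{equation}
where $B$ has rows $\beta_k^\T$. We always normalize $\sum_kc_k=0$ and $\sum_k\beta_k=0$.

\section{Identification}\label{s:id}

\subsection{Two unlabeled populations}

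A function is piecewise polynomial if it is a polynomial on each of countably many disjoint open sets that cover $\R^d$ up to a null set. Splines and ReLU networks are examples. We use the following condition.
\begin{itemize}
\item[(G)] For every nonzero $a\in\mathbb Z^K$ with $\sum_ka_k=0$ and $\sum_k|a_k|\le2K$, the gradient of $\sum_ka_kh_k$ is nonzero $P$-almost everywhere.
\end{itemize}
For linear tilts, (G) excludes finitely many linear relations among the slopes. It holds if the slopes are affinely independent, and it holds for almost all slopes even when $d=1$. More generally, let $h_k=\alpha_k+\beta_k^\T\phi$, where the feature map $\phi$ is piecewise polynomial and nonconstant on each piece. Then (G) fails only for $(\beta_1,\dots,\beta_K)$ in a countable union of proper subspaces.

\begin{pro}\label{p:id}
Suppose that \eqref{etm} holds with $\rho_1\ne\rho_2$ and (G). Let $(\mu',h',\rho')$ be any representation of $(P_1,P_2)$ of the form \eqref{etm} with $K'\le K$ classes. Assume either that
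(i) all $h_k$ and $h'_l$ are polynomials, or that
(ii) they are piecewise polynomial and $w_1,\dots,w_K$ are distinct.
Then $K'=K$ and, after a relabeling, $G'_k=G_k$ and $\rho'_{jk}=\rho_{jk}$ for all $j,k$.
\end{pro}

The competing representation need not satisfy (G), and its degrees and pieces are unrestricted. Thus $K$ is identified as the smallest possible number of classes, and the feature map need not be known. In case (i), a pure sample from one class and a sample from a mixture of all classes identify the other $K-1$ classes.

Some condition such as (G) is necessary. Let $P$ be symmetric on $\R$ and put $u=e^x$. For every $t>0$,
\[
r(x)=\frac{1+2u}{3+3u}=\frac{1+(2+t)u+2tu^2}{3+(3+3t)u+3tu^2}.
\]
So a continuum of three-class models with equally spaced slopes gives the same $(P_1,P_2)$ as a two-class model. Distinctness in (ii) is also necessary, because two classes with the same $w_k$ can be exchanged on a single piece.

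\subsection{One unlabeled population and one conditional independence}

Label shift says that $s$ is independent of $x$ given $y$. Because Proposition \ref{p:id} holds for $d=1$, one conditional independence among the predictors can play the same role. Write $x=(u,v,z)$, where $u$ is a scalar with a density given $(v,z)$. Consider the model
\begin{equation}\label{ci}
\Pr(y=k\mid x)\propto\exp\{\beta_ku+f_k(v,z)\},\qquad u\text{ and }v\text{ are independent given }(y,z),
\end{equation}
where the $f_k$ are arbitrary real measurable functions.

\begin{pro}\label{p:ci}
Suppose that \eqref{ci} holds, that the functions $\beta_ku$ satisfy (G), and that $v$ and $y$ are dependent given $z$ for almost every $z$. Then, among all models \eqref{ci} with at most $K$ classes, the distribution of $x$ determines $\Pr(y\mid x)$ up to a relabeling.
\end{pro}

In the nonparametric theory, identification comes from three mutually independent blocks of predictors (Hall and Zhou, 2003; Allman et al., 2009), while one exclusion restriction gives only partial identification (Henry et al., 2014). Leung and Qin (2006) used tilting for two classes and two independent coordinates. Proposition \ref{p:ci} allows any number of classes and leaves the other dependencies unrestricted.

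\section{Recovery of class probabilities from source probabilities}\label{s:dec}

\subsection{Exact derivatives}

Proposition \ref{p:id} gives neither an algorithm nor an error bound. We obtain both from the following \textit{decoder}. Its input consists of symmetric multilinear forms $T_0,\dots,T_4$, meant to be the derivatives of $r$ at a point $x_0$, and an auxiliary vector $g\in\R^d$. We treat $T_1$ as a vector and $T_2$ as a matrix. For $K\ge3$ the steps are as follows.
\begin{enumerate}
\item Let $\xi$ be the projection of $g$ on the orthogonal complement of $T_1$, and let $q=\xi^\T T_2\xi$. Let the columns of $U$ be orthonormal eigenvectors for the $K$ eigenvalues of largest modulus of
\[
A=\begin{pmatrix}0&T_1^\T\\T_1&T_2\end{pmatrix}.
\]
\item Let $\zeta$ consist of the last $d$ coordinates of $U(U^\T AU)^{-1}U^\T\begin{pmatrix}q\\T_3(\xi,\xi,\cdot)\end{pmatrix}$.
\item Set $\omega=T_3(\xi,\zeta,\cdot)-T_4(\xi,\xi,\xi,\cdot)$ and
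\[
\psi=\frac{\omega}{2q}-\frac{\omega^\T\xi}{4q^2}\,T_2\xi,\qquad
A_\xi=\begin{pmatrix}0&\xi^\T T_2\\T_2\xi&T_3(\xi,\cdot,\cdot)+T_1\psi^\T+\psi T_1^\T\end{pmatrix}.
\]
\item Compute the eigenvectors of $(U^\T A_\xi U)(U^\T AU)^{-1}$. Multiply them by $U$ and scale them to the form $z_k=(1,b_k^\T)^\T$.
\item Solve $\sum_kp_kz_k=(1,0^\T)^\T$ and $\sum_k\lambda_kz_k=(0,T_1^\T)^\T$ by least squares. Return $p$, $w_k=T_0+\lambda_k/p_k$ and $\beta_k=b_k-K^{-1}\sum_lb_l$.
\end{enumerate}
For $K=2$, put $u=T_1/\|T_1\|$, $t_j=T_j(u,\dots,u)$ and $b=\{3(t_2/t_1)^2-2t_3/t_1\}^{1/2}$. Return $\beta_2=-\beta_1=bu/2$, the probability vector with $p_1-p_2=t_2/(bt_1)$, and $w_k=T_0+\lambda_k/p_k$ with $\lambda_2=-\lambda_1=t_1/b$.

\begin{lem}\label{l:dec}
Suppose that the slopes in \eqref{lin} are affinely independent and that $r_\theta(x_0)\ne w_k$ for all $k$. If $T_j=\nabla^jr_\theta(x_0)$, then for almost every $g$ the decoder returns $(w,p_\vartheta(x_0),B)$ up to a relabeling.
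\end{lem}

Ties among the $w_k$ are allowed. Step 4 is the classical simultaneous diagonalization of Jennrich (see Leurgans et al., 1993), and numerical derivatives have been used to recover sums of ridge functions by Fornasier et al.\ (2021). The difficulty here is the denominator in \eqref{r}, which adds unknown terms to the third derivative. Steps 2 and 3 compute those terms from the fourth derivative.

\subsection{Estimated source probabilities}

From now on, $\Lambda\ge K$ is a number that bounds the conditioning of the problem, and
\[
a\lesssim b\quad\text{means}\quad a\le\Lambda^Cb\ \text{ for an absolute constant }C.
\]
We use two conditions.
\begin{itemize}
\item[(C1)] $\|\beta_k\|\le\Lambda$ for all $k$, and $\|B^\T a\|\ge\|a\|/\Lambda$ whenever $\sum_ka_k=0$.
\item[(C2)] For $x\sim P$ and every $\xi\in\R^d$, the total variation distance between the laws of $x$ and $x+\xi$ is at most $\Lambda\|\xi\|$.
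\end{itemize}
Condition (C2) holds, in any dimension, for every mixture of translates of $\mathrm N(0,I)$. For general tilts, call a point $x$ \textit{regular} if $\min_kp_k(x)\ge1/\Lambda$ and, on the ball of radius $1/\Lambda$ about $x$, the function $p$ has the form \eqref{lin} with a matrix $B_x$ satisfying (C1).

Let $JF(x)$ be the array of partial derivatives of $F$ at $x$ of orders $0$ to $4$. Let $J_\tau F(x)$ be the corresponding array of forward difference quotients with step $\tau$. Given an estimate $\hat r$ and a point $x$, draw independent $Z,g\sim\mathrm N(0,I_d)$ and set
\begin{equation}\label{x0}
x_0=x+\Lambda^{-10}Z .
\end{equation}
Apply the decoder to $J_\tau\hat r(x_0)$ to obtain $(\hat w,\hat p_0,\hat B)$, and report $\hat p(x)=\sm\{\log\hat p_0+\hat B(x-x_0)\}$. This uses $O(d^4)$ evaluations of $\hat r$.

\begin{pro}\label{p:red}
Suppose that \eqref{etm} and (C2) hold, $\Delta>0$ and $d\le\Lambda$. Let $0<\varepsilon<1$ and $\tau=\varepsilon\Lambda^{-C}$, with $C$ a sufficiently large absolute constant. If $\E_P|\hat r-r|\le\Delta\tau^5$, then for $x\sim P$, with probability at least $P(x\text{ is regular})-1/(2\Lambda)$,
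\[
\|\hat w-w\|+\|\hat p(x)-p(x)\|+\|\hat B-B_x\|\le\varepsilon
\]
after a relabeling.
\end{pro}

No smoothness is required of $\hat r$, so it may come from any method of binary regression. If the $w_k$ differ by more than $2\varepsilon$, sorting by $\hat w_k$ gives the same labeling at all points where the bound holds. For a ReLU network whose slopes are affinely independent on each piece, $P(x\text{ is regular})\to1$ as $\Lambda\to\infty$.

\section{Estimation with linear tilts}\label{s:est}

\subsection{Stability}

For linear tilts, the dependence on $d$ and the fifth power in Proposition \ref{p:red} can both be removed. Call the pair $(\theta,P)$ regular if it satisfies (C1), (C2) and
\begin{itemize}
\item[(C3)] $|c_k|\le\Lambda$ for all $k$, $\E_P(u^\T x)^2\le\Lambda^2$ for all unit vectors $u$, and $P\{\min_kp_{\vartheta,k}(x)\ge1/\Lambda\}\ge1/\Lambda$.
\end{itemize}
The last requirement asks only that the classes overlap on a set of small positive probability. Define
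\[
\varrho(\theta,\theta')=\min\big[\|w-w'\|+\max\{\delta(w),\delta(w')\}\,\|\vartheta-\vartheta'\|\big],
\]
where the minimum is over relabelings of $\theta'$.

\begin{pro}\label{p:stab}
If $(\theta,P)$ and $(\theta',P)$ are regular, then, in any dimension,
\[
\varrho(\theta,\theta')\lesssim\|r_\theta-r_{\theta'}\|_P\lesssim\varrho(\theta,\theta').
\]
\end{pro}

The inequality is global and needs no separation between the $w_k$. Its constant is a power of $\Lambda$ whose exponent does not grow with $K$.

\subsection{Unlabeled data only, possibly with misspecification}

Let $\Theta$ be a bounded set of parameters with $w\in[0,1]^K$, and put $\Phi(\theta)=(w,\delta(w)\vartheta)$. Let $\Theta_N\subset\Theta$ be a maximal set whose images under $\Phi$ are at least $\sqrt{d/N}$ apart. Define
\begin{equation}\label{ls}
\hat\theta=\mathop{\mathrm{argmin}}_{\theta\in\Theta_N}\ \sum_{i=1}^N\{s_i-r_\theta(x_i)\}^2 .
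\end{equation}
This estimator uses neither $P$ nor $\Delta$.

\begin{pro}\label{p:est}
Let $(s_i,x_i)$ be independent, with $x_i\sim P$ and an arbitrary source probability $r$. Suppose that $(\theta,P)$ is regular for all $\theta\in\Theta$. For each $\theta\in\Theta$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\varrho(\hat\theta,\theta)\lesssim\|r-r_\theta\|_P+\sqrt{(d+t)/N}.
\]
In particular, suppose that \eqref{etm} holds with arbitrary tilts, $\Delta>0$, and $(w,\vartheta)\in\Theta$ for the true $w$. Then, with the same probability and after a relabeling,
\[
\|\hat\vartheta-\vartheta\|\lesssim\|p-p_\vartheta\|_P+\sqrt{\frac{d+t}{\Delta^2N}} .
\]
\end{pro}

Tian, Zhang and Tan (2023) ask what remains of ETM estimation when the logistic model is wrong. In the present setting, the bias is at most proportional to the approximation error, and it is not inflated when $\Delta$ is small.

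\subsection{Labeled and unlabeled data}

For $M\ge1$, let $\mathcal M(M)$ be the set of models \eqref{etm} with linear tilts such that
\begin{itemize}
\item $B$ satisfies (C1) and each $G_k$ satisfies (C2), with $M$ in place of $\Lambda$;
\item $\bar\rho_k\ge1/(MK)$ and $\E_{G_k}\exp\{(u^\T x)^2/M^2\}\le2$, for all $k$ and all unit vectors $u$.
\end{itemize}
The classes need not be normal, unimodal or well separated. In \eqref{ls}, let $\Theta$ consist of all $w\in[0,1]^K$, all such $B$, and all $c$ with $\max_k|c_k|\le M^4+\log(2MK)$.

Suppose that $m$ labeled observations are drawn from each $G_k$, independently of the unlabeled data, and let $\bar x_k$ be their mean. Relabel $\hat\theta$ by a permutation $\pi$ that maximizes $\sum_k\hat\beta_{\pi(k)}^\T\bar x_k$. This is the only use of the labels.

\begin{pro}\label{p:lab}
For a model in $\mathcal M(M)$, if $t>0$ and $m\ge C_M(t+\log K)$, then with probability at least $1-2e^{-t}$ the relabeled estimator satisfies
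\[
\|\hat w-w\|^2+\Delta^2\|\hat\vartheta-\vartheta\|^2\le C_MK^C\,\frac{d+t}{N}.
\]
\end{pro}

\begin{pro}\label{p:low}
There are absolute constants $M_0,c_0>0$ with the following property. Let $M\ge M_0$, $d\ge2K$ and $0\le\Delta\le1/2$. Let $\hat B$ be any estimator based on $m$ observations from each $G_k$, $N\ge0$ observations from $P_1$, and exact knowledge of $P_2$. Then for some model in $\mathcal M(M)$ with the given $\Delta$, with probability at least $1/7$,
\[
\|\hat B-B\|^2\ge c_0\min\Big\{1,\ \frac{d}{K^2(m+\Delta^2N)}\Big\}.
\]
\end{pro}

The case $N=0$ is the setting of Tian, Zhang and Tan (2023) with infinitely many unlabeled observations. There, for fixed $K$, accuracy $\varepsilon$ requires of order $d/\varepsilon^2$ labels. With a second unlabeled sample, $O(K\log K)$ labels suffice for all $d$ and $\varepsilon$. When $\Delta^2N\ge\max(m,d)$, the two propositions match up to a factor $C_MK^C$.

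\subsection{Computation}

The search in \eqref{ls} takes exponential time. For bounded predictors, $r$ can instead be estimated by a convex program and then decoded. We count arithmetic operations, with eigenvectors computed to inverse polynomial accuracy.

\begin{pro}\label{p:time}
Suppose that the tilts are linear, (C1) and (C2) hold, $\Delta>0$, $d\le\Lambda$, $\|x\|\le1$ almost surely, and $\|\beta_k\|,|c_k|\le\log\Lambda$. For $0<\varepsilon<1/2$, there is an algorithm that uses at most $\{\Lambda/(\Delta\varepsilon)\}^C$ unlabeled observations and operations, and returns $\theta$ to within $\varepsilon$, up to a relabeling, with probability at least $3/4$.
\end{pro}

\section{Conclusion}

In ETM models, one unlabeled sample leaves the estimation rate unchanged, whereas two samples with different class proportions determine any number of classes and leave only their names to the labels. This conclusion rests on the functional form of the tilts, and Proposition \ref{p:est} bounds the cost of departing from it. Several questions remain. We have not optimized the powers of $K$ and $\Lambda$, which are large, and we have not studied the decoder numerically. Condition (G) is sufficient, but we do not claim that it is necessary. We also do not know whether the rate in Proposition \ref{p:lab} can be attained in polynomial time over all of $\mathcal M(M)$.

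\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Allman, E.S., Matias, C. and Rhodes, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. \textit{Ann. Statist.}, 37, 3099--3132.

Bonnet-Guerrini, R., Ioannou-Nikolaides, J., Petersen, T. and Piuri, V. (2026). Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.

Castelli, V. and Cover, T.M. (1995). On the exponential value of labeled samples. \textit{Pattern Recognit. Lett.}, 16, 105--111.

Fornasier, M., Vyb\'iral, J. and Daubechies, I. (2021). Robust and resource efficient identification of shallow neural networks by fewest samples. \textit{Inf. Inference}, 10, 625--695.

Hall, P. and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. \textit{Ann. Statist.}, 31, 201--224.

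Hausman, J.A., Abrevaya, J. and Scott-Morton, F.M. (1998). Misclassification of the dependent variable in a discrete-response setting. \textit{J. Econometrics}, 87, 239--269.

Henry, M., Kitamura, Y. and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \textit{Quant. Econ.}, 5, 123--144.

Lancaster, T. and Imbens, G. (1996). Case-control studies with contaminated controls. \textit{J. Econometrics}, 71, 145--160.

Leung, D.H.Y. and Qin, J. (2006). Semi-parametric inference in a bivariate (multivariate) mixture model. \textit{Statist. Sinica}, 16, 153--163.

Leurgans, S.E., Ross, R.T. and Abel, R.B. (1993). A decomposition for three-way arrays. \textit{SIAM J. Matrix Anal. Appl.}, 14, 1064--1083.

Liu, S., Liu, Y., Tian, Q., Li, P. and Qin, J. (2025). Semiparametric learning from open-set label shift data. arXiv:2509.14522.

Nguyen, H., Ho, N. and Rinaldo, A. (2024). On least square estimation in softmax gating mixture of experts. arXiv:2402.02952.

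Prentice, R.L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \textit{Biometrika}, 66, 403--411.

Qin, J. (1999). Empirical likelihood ratio based confidence intervals for mixture proportions. \textit{Ann. Statist.}, 27, 1368--1384.

Roberts, M., Mani, P., Garg, S. and Lipton, Z.C. (2022). Unsupervised learning under latent label shift. arXiv:2207.13179.

Shalev-Shwartz, S., Shamir, O. and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. \textit{SIAM J. Comput.}, 40, 1623--1646.

Tan, Z. (2009). A note on profile likelihood for exponential tilt mixture models. \textit{Biometrika}, 96, 229--236.

Tian, Y., Zhang, X. and Tan, Z. (2023). On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. \textit{IEEE Trans. Signal Process.}, 43, 2982--2993.

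Zhang, Q., Tian, Q. and Li, P. (2026). Neyman-Pearson multiclass classification under label noise via empirical likelihood. arXiv:2603.21623.

Zhang, X. and Tan, Z. (2020). Semi-supervised logistic learning based on exponential tilt mixture models. arXiv:1906.07882.\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details for Section \ref{s:id}}

\subsection{Preparation}

As in blind identification of two channels (Xu et al., 1995), we eliminate the unknown measure by cross-multiplication and then use divisibility.

\begin{lem}\label{l:alg}
Let $\gamma_1,\dots,\gamma_K$ and $\gamma'_1,\dots,\gamma'_{K'}$, $1\le K'\le K$, lie in a real vector space. Suppose that $\sum_ka_k\gamma_k\ne0$ for every vector $a$ as in (G). Let $b_k,b'_l>0$ and $w_k,w'_l\in\R$, with $w$ nonconstant. If
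\begin{equation}\label{coll}
\sum_{(k,l):\,\gamma_k+\gamma'_l=\gamma}b_kb'_l(w_k-w'_l)=0\qquad\text{for every }\gamma,
\end{equation}
then $K'=K$ and, after a relabeling, $w'=w$ and both $b'_k/b_k$ and $\gamma'_k-\gamma_k$ are constant in $k$.
\end{lem}

\subsection{Proof of Proposition \ref{p:id}}

Fix an open set $\Omega$ with $P(\Omega)>0$ on which all $h_k$ and $h'_l$ are polynomials. By \eqref{r},
\[
\sum_{k,l}\bar\rho_k\bar\rho'_l(w_k-w'_l)\exp(h_k+h'_l)=0
\]
on a subset of $\Omega$ of positive Lebesgue measure. By analyticity, the identity holds on $\R^d$ for the polynomial extensions. For these extensions, put $\gamma_k=h_k-h_k(0)$ and $b_k=\bar\rho_ke^{h_k(0)}$, and define $\gamma'_l,b'_l$ likewise.

Exponentials of distinct polynomials without constant term are linearly independent: restrict them to a line through the origin on which they remain distinct, and compare their growth at infinity. This gives \eqref{coll}. Condition (G) gives the hypothesis on the $\gamma_k$, and $w$ is nonconstant by \eqref{delta}. By Lemma \ref{l:alg}, $K'=K$, and after a relabeling $w'=w$ and $p'=p$ on $\Omega$.

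In case (i), take $\Omega=\R^d$. In case (ii), the relabeling is fixed by $w'=w$, so it is the same on all pieces. Finally, $(P,w,p)$ determines the $G_k$ and $\rho_{jk}$. \qed

\subsection{Proof of Proposition \ref{p:ci}}

Fix $z$ outside a null set, and let $G_k^z$ be the law of $u$ given $y=k$ and $z$. For almost every $v$, the law $P_v$ of $u$ given $(v,z)$ satisfies
\[
\Pr(y=k\mid v,z)\,\dif G^z_k=\Pr(y=k\mid u,v,z)\,\dif P_v .
\]
So the $G^z_k$ are linear tilts with slopes $\beta_k$, and $P_v$ is their mixture with weights $\Pr(y=k\mid v,z)$. The same is true in any competing model.

By the dependence assumption, for almost every $v$ there is a $v'$ outside the exceptional sets that has different weights. Apply Proposition \ref{p:id}(i) to $(P_v,P_{v'})$. The two models have the same number of classes, and the same class probabilities at $(u,v,z)$ for almost every $u$, after a relabeling that makes $\beta'_k-\beta_k$ constant. The $\beta_k$ are distinct by (G). Hence this relabeling matches the slopes in increasing order, and it does not depend on $(v,z)$. \qed

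\subsection{Proof of Lemma \ref{l:alg}}

We may assume that the $\gamma'_l$ are distinct. Otherwise, merge equal ones by adding their $b'_l$ and their $b'_lw'_l$. This preserves \eqref{coll}, and the conclusion $K'=K$ then shows that no merging occurred.

Join $l$ and $m$ by an edge if $\gamma'_l-\gamma'_m=\gamma_j-\gamma_k$ for some $j\ne k$. The pair $(j,k)$ is unique, because $4\le2K$. Attach the vector $e_j-e_k$ to the oriented edge. The sum $a$ of these vectors around a simple cycle satisfies $\sum a_k=0$, $\sum|a_k|\le2K$ and $\sum a_k\gamma_k=0$, so $a=0$. Hence on a connected component $\mathcal C$ there are $n_l\in\mathbb Z^K$, each with coordinate sum zero, such that $n_l-n_m$ is the vector attached to each edge. They are distinct, and for $l\in\mathcal C$,
\[
\gamma_k+\gamma'_l=\gamma_j+\gamma'_m\quad\Longleftrightarrow\quad m\in\mathcal C\ \text{ and }\ e_k+n_l=e_j+n_m .
\]
Define Laurent polynomials in variables $z=(z_1,\dots,z_K)$ by
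\[
D=\sum_kb_kz_k,\quad F=\sum_kb_kw_kz_k,\quad D'=\sum_{l\in\mathcal C}b'_lz^{n_l},\quad F'=\sum_{l\in\mathcal C}b'_lw'_lz^{n_l}.
\]
Then \eqref{coll} gives $FD'=F'D$. The linear form $D$ is prime in the Laurent ring. It does not divide $F$, because $w$ is nonconstant. Therefore $D'=HD$ and $F'=HF$ for a nonzero Laurent polynomial $H$.

The Newton polytope of a Laurent polynomial is the convex hull of its exponents. By Ostrowski's theorem, the Newton polytope of a product is the Minkowski sum of those of the factors. So the convex hull of the $n_l$ is the sum of the polytope of $H$ and the simplex with vertices $e_k$. It has dimension at least $K-1$, which forces $|\mathcal C|=K'=K$.

The face of this hull on which coordinate $k$ is smallest contains a translate of a facet of the simplex. It therefore contains at least $K-1$ of the $n_l$. Subtract the coordinatewise minimum from all $n_l$. We obtain $K$ distinct nonnegative vectors with a common coordinate sum $t$ and disjoint supports. After a relabeling they are $te_1,\dots,te_K$. Since $\mathcal C$ has an edge, $t=1$. Thus the polytope of $H$ is a point, $H$ is a monomial, and the conclusion follows. \qed

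\section{Technical details for Section \ref{s:dec}}

\subsection{Preparation}

In this section, $w$ may be any vector in $\R^K$. Multiplying $r$ by a positive constant multiplies the returned $w$ by that constant and leaves the rest of the decoder's output unchanged. So we may normalize $\delta(w)=1$.

\begin{lem}\label{l:rob}
Let $d\le2\Lambda$, let $\theta$ satisfy (C1) and $\delta(w)=1$, and fix $x$ with $\min_kp_{\vartheta,k}(x)\ge1/\Lambda$. Define $x_0$ by \eqref{x0}. With probability at least $1-1/(4\Lambda)$ over $(Z,g)$, we have $\|x_0-x\|\le1/(2\Lambda)$, and the following hold for every input $T$ with $\eta=\|T-Jr_\theta(x_0)\|\le\Lambda^{-C}$.

(i) The output of the decoder is at distance $\lesssim\eta$ from $(w,p_\vartheta(x_0),B)$, after a relabeling.

(ii) If $T=Jr_{\theta'}(x_0)$ with $\theta'$ satisfying (C1), the output is $(w',p_{\vartheta'}(x_0),B')$, up to a relabeling.
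\end{lem}

\begin{lem}\label{l:fd}
Let $d\le2\Lambda$ and $\tau\le\Lambda^{-C}$.

(i) If the derivatives of $F$ of orders $1$ to $5$ are bounded by $H$ within distance $4\tau$ of $x_0$, then $\|J_\tau F(x_0)-JF(x_0)\|\lesssim\tau H$.

(ii) If $P$ satisfies (C2), $x\sim P$, and $x_0$ is given by \eqref{x0}, then for any measurable $F$, with probability at least $1-1/(4\Lambda)$, $\|J_\tau F(x_0)\|\lesssim\tau^{-4}\E_P|F|$.
\end{lem}

\subsection{Proof of Lemma \ref{l:dec}}

Write $p=p_\vartheta(x_0)$ and
\[
\lambda_k=p_k\{w_k-r_\theta(x_0)\},\quad b_k=\beta_k-\sum_lp_l\beta_l,\quad
L_j=\sum_k\lambda_kb_k^{\otimes j},\quad Q_j=\sum_kp_kb_k^{\otimes j}.
\]
Then $L_0=0$, $Q_1=0$, and all $\lambda_k$ are nonzero.

For $K=2$, order the classes so that $w_2>w_1$, and put $b=\|\beta_2-\beta_1\|$. Differentiating the logistic function gives $T_1=\lambda_2(\beta_2-\beta_1)$, $t_2/t_1=(p_1-p_2)b$ and $t_3/t_1=(1-6p_1p_2)b^2$. Since $(p_1-p_2)^2=1-4p_1p_2$, the stated formulas follow.

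Let $K\ge3$. For every $u\in\R^d$,
\[
\{r_\theta(x_0+u)-r_\theta(x_0)\}\sum_kp_ke^{b_k^\T u}=\sum_k\lambda_ke^{b_k^\T u}.
\]
Differentiate at $u=0$. This gives $L_1=T_1$ and $L_2=T_2$. Using $T_1(\xi)=0$ and writing $v=Q_2(\xi,\xi)$, it also gives
\begin{align}
L_3(\xi,u,u')&=T_3(\xi,u,u')+T_1(u)Q_2(\xi,u')+T_1(u')Q_2(\xi,u),\label{L3}\\
L_4(\xi,\xi,\xi,u)&=T_4(\xi,\xi,\xi,u)+3qQ_2(\xi,u)+3vT_2(\xi,u)+T_1(u)Q_3(\xi,\xi,\xi).\label{L4}
\end{align}
The vectors $z_k=(1,b_k^\T)^\T$ are linearly independent, and $A=\sum_k\lambda_kz_kz_k^\T$. So $A$ has rank $K$ and range $\R\times V$, where $V$ is the span of the $b_k$.

The numbers $(b_k^\T\xi)^2-v$ have mean zero under $p$. By affine independence, there is a unique $\zeta\in V$ with
\begin{equation}\label{zeta}
b_k^\T\zeta=(b_k^\T\xi)^2-v\qquad\text{for all }k.
\end{equation}
Then $T_1(\zeta)=q$, and by \eqref{L3}, $T_2(\zeta,u)=L_3(\xi,\xi,u)-vT_1(u)=T_3(\xi,\xi,u)$. Hence step 2 computes this $\zeta$. Equation \eqref{zeta} also gives
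\[
L_3(\xi,\zeta,u)=L_4(\xi,\xi,\xi,u)-vT_2(\xi,u),\qquad Q_2(\xi,\zeta)=Q_3(\xi,\xi,\xi).
\]
Substitute \eqref{L3} and \eqref{L4} into the first identity. The terms in $Q_3$ cancel, leaving
\[
\omega=2q\,Q_2(\xi,\cdot)+2v\,T_2\xi,\qquad\text{and hence}\qquad\omega^\T\xi=4qv .
\]
If $q\ne0$, it follows that $\psi=Q_2(\xi,\cdot)$. By \eqref{L3}, $A_\xi=\sum_k\lambda_k(b_k^\T\xi)z_kz_k^\T$. With $W=U^\T(z_1,\dots,z_K)$, the matrix in step 4 is
\begin{equation}\label{diag}
W\,\mathrm{diag}(b_1^\T\xi,\dots,b_K^\T\xi)\,W^{-1}.
\end{equation}
If the $b_k^\T\xi$ are distinct, step 4 finds the $z_k$, and step 5 is exact.

It remains to check these two conditions for almost every $g$. Normalize $\delta(w)=1$, so that $\sum_k|\lambda_k|\le1$, and choose $\Lambda$ for which (C1) holds. Let $\lambda_*=\min_k|\lambda_k|$, and let $\Pi$ project on the orthogonal complement of $T_1=B^\T\lambda$. For $k\ne l$,
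\begin{equation}\label{gap}
\|\Pi(b_k-b_l)\|\ge\Lambda^{-1}\min_t\|e_k-e_l-t\lambda\|\ge\lambda_*/(2\Lambda).
\end{equation}
The last inequality uses coordinate $k$ if $|t|\le1/2$, and a coordinate other than $k,l$ if $|t|>1/2$.

Next, since $K\ge3$, there are $k\ne l$ for which $\lambda_k$ and $\lambda_l$ have the same sign. By (C1), there is a $u$ with $\|u\|\le\Lambda$ such that $Bu$ differs from $\lambda_le_k-\lambda_ke_l$ by a constant vector. Then $T_1(u)=0$ and $T_2(u,u)=\lambda_k\lambda_l(\lambda_k+\lambda_l)$. Thus
\begin{equation}\label{quad}
\|\Pi T_2\Pi\|_{\mathrm{op}}\ge2\lambda_*^3/\Lambda^2 .
\end{equation}
So $q$ and the differences $(b_k-b_l)^\T\xi$ are nonzero polynomials in $g$. \qed

\subsection{Proof of Proposition \ref{p:red}}

Divide $r$ and $\hat r$ by $\delta(w)$. By \eqref{delta}, we then have $\E_P|\hat r-r|\le4\tau^5$. Suppose that $x$ is regular, that the event of Lemma \ref{l:rob} holds for the local linear model at $x$, and that the event of Lemma \ref{l:fd}(ii) holds for $F=\hat r-r$. This has at least the stated probability.

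All points used in $J_\tau$ lie within $1/\Lambda$ of $x$. There the derivatives of $r$ of orders $1$ to $5$ are $\lesssim1$. Lemma \ref{l:fd} gives $\|J_\tau\hat r(x_0)-Jr(x_0)\|\lesssim\tau$, so by Lemma \ref{l:rob}(i) the errors in $(\hat w,\hat p_0,\hat B)$ are $\lesssim\tau$. Since $\min_kp_k(x_0)\ge1/(e\Lambda)$, the error in $\hat p(x)$ is also $\lesssim\tau$. Undoing the normalization does not increase the error in $\hat w$, because $\delta(w)\le1$. \qed

\subsection{Proofs of Lemmas \ref{l:rob} and \ref{l:fd}}

\paragraph{Proof of Lemma \ref{l:rob}.}
Let $\mathcal B$ be the ball of radius $1/(2\Lambda)$ about $x$. By Markov's inequality, $x_0\notin\mathcal B$ with probability at most $1/(16\Lambda)$. On $\mathcal B$, all class probabilities are at least $1/(e\Lambda)$.

Fix $k$, and choose $j$ with $|w_j-w_k|\ge1/2$. By (C1), there are a unit vector $u$ and a number $a\ge1/\Lambda$ such that $Bu-ae_j$ is a constant vector. The derivative of $r_\theta$ in direction $u$ is $ap_j(w_j-r_\theta)$. It has constant sign along each line parallel to $u$. Its modulus is $\gtrsim1$ at points of $\mathcal B$ where $|r_\theta-w_k|\le1/4$. Hence, for $t\le1/4$, each such line meets $\mathcal B\cap\{|r_\theta-w_k|\le t\}$ in an interval of length $\lesssim t$. The normal vector $x_0$ therefore falls in this set with probability $\lesssim t$. Taking $t=\Lambda^{-C}$ and summing over $k$, we obtain $\lambda_*\gtrsim1$ outside a further event of probability $1/(16\Lambda)$.

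For $K=2$, the quantities $t_1$, $b$, $p_1$ and $p_2$ are now $\gtrsim1$, and (i) and (ii) follow from the explicit formulas.

Let $K\ge3$. By \eqref{gap}, $\Pr\{|(b_k-b_l)^\T\xi|\le t\}\lesssim t$. By \eqref{quad}, conditioning on all coordinates of $g$ except the one along a leading eigenvector of $\Pi T_2\Pi$, we have $\Pr(|q|\le t)\lesssim\sqrt t$. So outside a further event of probability $1/(8\Lambda)$,
\[
\|g\|\lesssim1,\qquad|q|\gtrsim1,\qquad\min_{k\ne l}|(b_k-b_l)^\T\xi|\gtrsim1 .
\]
For $a\in\R^K$ with coordinate sum $a_+$, the vector $\sum_ka_kz_k$ has components $a_+$ and $B^\T(a-a_+p)$. By (C1), its norm is $\gtrsim\|a\|$. Consequently $\|W\|,\|W^{-1}\|\lesssim1$, and the nonzero eigenvalues of $A$ have modulus $\gtrsim1$. Also $\|T_1\|\gtrsim1$, and $\|T_j\|\lesssim1$ for $1\le j\le4$.

Now perturb the input by $\eta\le\Lambda^{-C}$. By the Davis--Kahan theorem, the column space of $U$ moves by $\lesssim\eta$. The output does not depend on the orthonormal basis chosen for that space, so we may assume that $U$ itself moves by $\lesssim\eta$. Steps 1 to 3 consist of a bounded number of sums, products and inverses, in which every factor and every inverse has norm $\lesssim1$. Hence the matrix in step 4 moves by $\lesssim\eta$.

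By \eqref{diag}, in the basis $W$ this matrix is a diagonal matrix with gaps $\gtrsim1$ plus a real perturbation of norm $\lesssim\eta$. Its eigenvalues remain real and simple by Gershgorin's theorem, and its eigenvectors move by $\lesssim\eta$. The scaling in step 4 and the operations in step 5 are again Lipschitz with constants $\lesssim1$. This proves (i).

For (ii), the perturbed matrix $A=\sum_k\lambda'_kz'_kz_k'^\T$ has rank at least $K$, so all $\lambda'_k$ are nonzero. The perturbed $q$ is nonzero, and the eigenvalues in step 4 are simple. These are the conditions under which the proof of Lemma \ref{l:dec} shows that the decoder is exact for $\theta'$. \qed

\paragraph{Proof of Lemma \ref{l:fd}.}
A forward difference quotient is an average of the corresponding derivative over points within distance $4\tau$. This gives (i).

For (ii), $J_\tau$ uses at most $n=(2\Lambda+1)^4$ offsets $u$, each with $\|u\|\le4\tau$. By Markov's inequality and (C2),
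\[
\Pr\{|F(x+u)|>16\Lambda n\,\E_P|F|\}\le1/(16\Lambda n)+4\Lambda\tau .
\]
The union of these events has probability at most $1/(8\Lambda)$. Replacing $x$ by $x_0$ changes this probability by at most $\Lambda^{-9}\E\|Z\|\le1/(8\Lambda)$, again by (C2). \qed

\section{Technical details for Section \ref{s:est}}

\subsection{Proof of Proposition \ref{p:stab}}

Both functions depend on $x$ only through its projection on the span of the rows of $B$ and $B'$. Conditions (C1)--(C3) are preserved by this projection. So we may assume that $d\le2K\le2\Lambda$, and hence that $\E_P\|x\|^2\lesssim1$. By symmetry, assume that $\delta(w)\ge\delta(w')$. If $\delta(w)=0$, both functions are constant and the claim is immediate. Otherwise, dividing $w$ and $w'$ by $\delta(w)$, assume that $\delta(w)=1$.

Write $F=r_\theta-r_{\theta'}$ and $\varrho=\varrho(\theta,\theta')$. Under the optimal relabeling,
\[
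F=(w-w')^\T p_{\vartheta'}+\sum_k(w_k-\min_lw_l)(p_{\vartheta,k}-p_{\vartheta',k}).
\]
Each partial derivative of the softmax map of order at most $6$ is bounded by an absolute constant. So the derivatives of $F$ of orders $0$ to $5$ at $x$ are $\lesssim\varrho(1+\|x\|)$. Order $0$ gives the upper bound.

For the lower bound, fix $\tau\le\Lambda^{-C}$ and draw $x\sim P$, $Z$ and $g$. By (C3), $\min_kp_{\vartheta,k}(x)\ge1/\Lambda$ with probability at least $1/\Lambda$. Remove from this event the failure events of Lemma \ref{l:rob} and Lemma \ref{l:fd}(ii), and the event $\|x\|>\Lambda^C$. Each has probability at most $1/(4\Lambda)$, so some outcome remains. For this outcome, $\|x_0\|\lesssim1$, and Lemma \ref{l:fd} gives
\begin{equation}\label{eta}
\eta:=\|JF(x_0)\|\lesssim\tau^{-4}\|F\|_P+\tau\varrho .
\end{equation}

We claim that $\varrho\lesssim\eta$. If $\eta\le\Lambda^{-C}$, the two parts of Lemma \ref{l:rob} show that $(w',p_{\vartheta'}(x_0),B')$ is at distance $\lesssim\eta$ from $(w,p_\vartheta(x_0),B)$, after a relabeling. The vector $c+Bx_0$ is the centered logarithm of $p_\vartheta(x_0)$, whose entries are $\gtrsim1$. So $\|c-c'\|\lesssim\eta$ as well.

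If $\eta>\Lambda^{-C}$, note that $\|\vartheta\|,\|\vartheta'\|\lesssim1$. Moreover, each $w_k$ is within $1$ of $r_\theta(x_0)$, and each $w'_k$ is within $1$ of $r_{\theta'}(x_0)$. Thus $\varrho\lesssim1+|F(x_0)|\lesssim\eta$. This proves the claim.

By \eqref{eta}, $\varrho\le\Lambda^C(\tau^{-4}\|F\|_P+\tau\varrho)$, with $C$ independent of $\tau$. Take $\tau$ to be a fixed negative power of $\Lambda$, small enough that the last term is at most $\varrho/2$. \qed

\subsection{Proof of Proposition \ref{p:est}}

Since $\|\vartheta\|\lesssim1$ and $|\delta(w)-\delta(w')|\le2\|w-w'\|$, the quantity $\varrho(\theta,\theta')$ is within a factor $\Lambda^C$ of the minimum of $\|\Phi(\theta)-\Phi(\theta')\|$ over relabelings. By Proposition \ref{p:stab}, so is $\|r_\theta-r_{\theta'}\|_P$.

Put $\epsilon=\sqrt{d/N}$. Choose $\theta_0\in\Theta_N$ with $\|\Phi(\theta_0)-\Phi(\theta)\|\le\epsilon$. Then $b:=\|r-r_{\theta_0}\|_P\lesssim\|r-r_\theta\|_P+\epsilon$. For $\theta_1\in\Theta_N$, let $D=\|r_{\theta_1}-r_{\theta_0}\|_P$ and
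\[
Y=\{s-r_{\theta_1}(x)\}^2-\{s-r_{\theta_0}(x)\}^2 .
\]
We have $|Y|\le1$ and $\E Y^2\le4D^2$. If $D\ge4b$, then $\E Y\ge D^2-2Db\ge D^2/2$. By Bernstein's inequality, $\hat\theta=\theta_1$ then has probability at most $\exp(-ND^2/35)$.

By a volume comparison in $\R^{K(d+2)}$, for $u\ge\epsilon$ the number of $\theta_1\in\Theta_N$ with $D\le2u$ is at most
\[
K!\,(1+\Lambda^Cu/\epsilon)^{K(d+2)}\le\exp(\Lambda^{C'}du/\epsilon).
\]
This is at most $\exp(Nu^2/70)$ when $u\ge70\Lambda^{C'}\epsilon$. Let $u_0=4b+70\Lambda^{C'}\sqrt{(d+t)/N}$. Summing over the shells $2^ju_0<D\le2^{j+1}u_0$ gives
\[
\Pr(\|r_{\hat\theta}-r_{\theta_0}\|_P>u_0)\le\sum_{j\ge0}\exp(-4^jNu_0^2/70)\le e^{-t}.
\]
The triangle inequality and Proposition \ref{p:stab} give the first assertion. For the second, use $|r-r_\theta|\le\sqrt K\,\delta(w)\|p-p_\vartheta\|$, divide by $\delta(w)$, and apply \eqref{delta}. \qed

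\subsection{Proof of Proposition \ref{p:lab}}

We first check regularity. For $0\le a\le2M$ and a unit vector $u$, we have $au^\T x\le(u^\T x)^2/M^2+M^4$. Therefore
\[
e^{\alpha_l-\alpha_k}=\E_{G_l}\exp\{(\beta_k-\beta_l)^\T x\}\le2e^{M^4}.
\]
The true $c$ is the centered vector of $\log\bar\rho_k+\alpha_k$, so the true parameter lies in $\Theta$. The mixture $P$ inherits the moment bound and (C2) from the $G_k$. For any member of $\Theta$, with $P$-probability at least $1/2$,
\[
2\max_k|\beta_k^\T x|\le2M^2\sqrt{\log(4K)}\le M^4+\log(4K).
\]
On this event, $\min_kp_{\vartheta,k}(x)\ge1/(C_MK^4)$. So Proposition \ref{p:est} applies with $\Lambda=C_MK^4$. With probability at least $1-e^{-t}$,
\[
\varrho(\hat\theta,\theta)\le\epsilon_t:=C_MK^C\sqrt{(d+t)/N}.
\]

Next, we bound the separation of the classes. By (C2), under $G_k$ a unit projection of $x$ falls in an interval of length $a$ with probability at most $Ma$. For $l\ne k$, the function $\log(\dif G_l/\dif G_k)$ is affine, with gradient of norm at least $1/M$. Its modulus therefore exceeds $1/(4M^2)$ with $G_k$-probability at least $1/2$. By Pinsker's inequality, $\KL(G_k,G_l)\ge\kappa$ for some $\kappa>0$ depending only on $M$.

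Let $\nu_k$ be the mean of $G_k$, so that $\|\nu_k\|\le M$. For any permutation $\pi$, the constants $\alpha_k$ cancel in the sum
\begin{equation}\label{match}
\sum_k(\beta_k-\beta_{\pi(k)})^\T\nu_k=\sum_k\KL(G_k,G_{\pi(k)})\ge\kappa\,\#\{k:\pi(k)\ne k\}.
\end{equation}

Suppose that $\epsilon_t\le\delta(w)\kappa/(8M)$, and index $\hat\theta$ by the relabeling that attains $\varrho$. Then $\|\hat\beta_k-\beta_k\|\le\kappa/(8M)$, and
\[
|(\hat\beta_k-\hat\beta_l)^\T\bar x_k-(\beta_k-\beta_l)^\T\nu_k|\le\kappa/4+|(\hat\beta_k-\hat\beta_l)^\T(\bar x_k-\nu_k)| .
\]
Condition on the unlabeled data. By the sub-Gaussian tail bound, the last term is at most $\kappa/2$ for all $k,l$, except with probability $2K^2\exp(-m/C_M)\le e^{-t}$. By \eqref{match}, the identity is then the unique maximizer of $\sum_k\hat\beta_{\pi(k)}^\T\bar x_k$, and the bound follows from \eqref{delta}.

If instead $\epsilon_t>\delta(w)\kappa/(8M)$, then under every relabeling,
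$\|\hat w-w\|+\delta(w)\|\hat\vartheta-\vartheta\|\lesssim\epsilon_t+\delta(w)\le C_M\epsilon_t$.
The bound again follows from \eqref{delta}. \qed

\subsection{Proof of Proposition \ref{p:low}}

Let $P_2=\mathrm N(0,I_d)$ and $0<a\le1$. Let $v$ range over the vectors whose first $K$ coordinates vanish and whose other coordinates are $\pm a/\sqrt{d-K}$. Start from $\beta_k=e_k-K^{-1}\sum_{l\le K}e_l$, add $v$ to $\beta_1$, and subtract $v$ from $\beta_2$. Put
\[
f=\sm(Bx),\qquad\rho_{2k}=\E_{P_2}f_k,\qquad\dif G_k=f_k\,\dif P_2/\rho_{2k}.
\]
By symmetry, $\rho_2$ does not depend on $v$, and $\rho_{21}=\rho_{22}\le1/2$. Let $\rho_1=(1-\eta)\rho_2+\eta e_1$, where $2\eta(1-\rho_{21})=\Delta$. Then $\eta\le\Delta\le1/2$.

These models lie in $\mathcal M(M_0)$ for an absolute constant $M_0$. Indeed, $\|\beta_k\|^2\le2$, $\|\beta_k-\beta_l\|^2\le6$, and $\|B^\T u\|\ge\|u\|$ when $\sum_ku_k=0$. Jensen's inequality gives $\rho_{2k}\ge e^{-3}/K$, and the arithmetic--geometric mean inequality gives $f_k\le e^{\beta_k^\T x}/K$. Hence $\E_{P_2}(\dif G_k/\dif P_2)^2\le e^{10}$, and the moment bound follows from the Cauchy--Schwarz and Jensen inequalities. The derivative of the log density of $G_k$ in a unit direction $u$ is at most $|u^\T x|+\sqrt6$ in modulus, which gives (C2).

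For two vectors $v,v'$, the Hessian of the log-sum-exp function is at most $I$, and the softmax map is $1$-Lipschitz. Also $\dif P'_1/\dif P_2\ge1/2$. Therefore
\begin{align*}
\sum_k\rho_{2k}\KL(G_k,G'_k)&=\E_{P_2}\KL(f,f')\le\|v-v'\|^2,\\
\KL(P_1,P'_1)&\le2\eta^2\rho_{21}^{-2}\,\E_{P_2}(f_1-f'_1)^2\le CK^2\Delta^2\|v-v'\|^2 .
\end{align*}
If $v$ and $v'$ differ in one sign, the divergence between the laws of the data is at most $CK^2(m+\Delta^2N)a^2/(d-K)$. Take the largest $a\le1$ for which this bound is at most $1/2$. The total variation distance is then at most $1/2$.

By Assouad's argument, for uniformly distributed $v$, the signs of $\hat\beta_1$ are wrong in an expected fraction at least $1/4$ of the last $d-K$ coordinates. So this fraction is at least $1/8$ with probability at least $1/7$. On that event, $\|\hat B-B\|^2\ge a^2/8$. Since $d-K\ge d/2$, the result follows. \qed

\subsection{Proof of Proposition \ref{p:time}}

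We use the kernel $1/(1-x^\T x'/2)$ of Shalev-Shwartz et al.\ (2011). Its feature map $\varphi(x)=(2^{-j/2}x^{\otimes j})_{j\ge0}$ satisfies $\|\varphi(x)\|^2\le2$ on the unit ball. For an element $a$ of the feature space, write $a(x)=\langle a,\varphi(x)\rangle$. By its Taylor series, $e^{\beta^\T x}$ is represented by an element of norm at most $e^{\sqrt2\|\beta\|}$. Thus $r=a^*/b^*$, where
\[
a^*(x)=\sum_kw_ke^{c_k+\beta_k^\T x},\qquad b^*(x)=\sum_ke^{c_k+\beta_k^\T x}\ge1,\qquad\|a^*\|,\|b^*\|\le\Lambda^4 .
\]
Over $\|a\|,\|b\|\le\Lambda^4$, minimize the convex function
\[
F_N(a,b)=\Big\|\frac1N\sum_i\{s_ib(x_i)-a(x_i)\}\,\varphi(x_i)\otimes\varphi(x_i)\Big\|+\frac1N\sum_i\{1-b(x_i)\}_+ .
\]
It suffices to take $a$ and $b$ in the span of the $\varphi(x_i)$. The projected subgradient method then finds an $N^{-1/2}$-minimizer $(\hat a,\hat b)$ in time polynomial in $N$ and $\Lambda$.

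Let $F$ be defined as $F_N$, with expectations in place of averages. Uniformly in $(a,b)$, the first terms of $F_N$ and $F$ differ by at most $\Lambda^4$ times the deviations of the sample means of $s\varphi^{\otimes3}$ and $\varphi^{\otimes3}$. These are bounded Hilbert-space variables, so the deviations have expected norm $O(N^{-1/2})$. The second terms are controlled by symmetrization and contraction. Hence $\E\sup|F_N-F|\lesssim N^{-1/2}$. Since $F(a^*,b^*)=0$, we obtain $\E F(\hat a,\hat b)\lesssim N^{-1/2}$.

Pair the tensor in the first term of $F(\hat a,\hat b)$ with $a^*\otimes\hat b-b^*\otimes\hat a$. This gives
\[
\E_P(r\hat b-\hat a)^2\le\E_P\{b^*(r\hat b-\hat a)^2\}=\E\{(s\hat b-\hat a)(a^*\hat b-b^*\hat a)\}\le2\Lambda^8F(\hat a,\hat b).
\]
Let $\hat r$ be $\hat a/\hat b$ truncated to $[0,1]$ at points of the unit ball where $\hat b\ge1/2$, and let it be $0$ elsewhere. On the unit ball,
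\[
(\hat r-r)^2\le4(r\hat b-\hat a)^2+2(1-\hat b)_+ .
\]
So with probability at least $7/8$, $\E_P|\hat r-r|\lesssim N^{-1/4}$.

Every point of the unit ball is regular with $\Lambda^5$ in place of $\Lambda$. Apply Proposition \ref{p:red} at one further observation $x$, with accuracy $\varepsilon\Lambda^{-C}$. Its hypothesis holds when $N$ is a fixed power of $\Lambda/(\Delta\varepsilon)$. Finally, recover $c$ by centering $\log\hat p(x)-\hat Bx$. The total failure probability is at most $1/8+1/(2\Lambda^5)<1/4$. \qed

\end{document}
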